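# Restricted Boltzmann machines approximate random utility at polynomial cost

Claude

*Autonomous unpublished manuscript*

## Abstract

The restricted Boltzmann machine (RBM) choice model of Osogami and Otsuka can represent context effects that random utility theory excludes. We ask whether a small RBM choice model can also represent everything that the theory allows. We prove that $O(n^7)$ hidden units suffice to approximate any random utility model on $n$ items, with any fixed additive error in each choice probability, on all choice sets at once. The same holds for heterogeneous populations that exhibit the attraction and compromise effects, and expected revenue can be matched as well. For smaller errors $\varepsilon\ge n^{-1/6}$, the logarithm of the required size is $\varepsilon^{-1/2}$ up to factors polylogarithmic in $n$. Finally, we separate two criteria of fit. Under any distribution of choice sets, quasi-polynomial size gives vanishing error in total variation, whereas a bounded Kullback–Leibler divergence can require size $\exp(\exp(\Omega(\sqrt{\log n})))$.

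## 1 Introduction

The standard description of a population of choosers is the random utility model (RUM). Each person ranks the items and takes the best one offered [4]. The multinomial, nested and mixed logit models and the probit model are all RUMs. People nevertheless violate this description. In the attraction effect, for example, adding an inferior item raises the share of another item, which is impossible in a RUM.

Osogami and Otsuka [16] introduced the RBM choice model to capture such behavior in a trainable form. They showed that one additional hidden unit can produce a similarity, attraction or compromise effect over a wide range of strengths. Each of their theorems controls a few designated choice sets. A model that is to replace the RUM must do more, since it must reproduce the substitution patterns of a heterogeneous population on exponentially many choice sets. It is not evident that an RBM can do this efficiently. A population is a mixture, whereas hidden units multiply the choice rates. The direct conversion of one form into the other has size roughly $\exp(\sqrt n)$ for $n$ items, even at constant error.

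Our first contribution is to show that polynomial size suffices, with an exponent that does not depend on the accuracy. This is a counterpart, for the RBM choice model, of the theorem of McFadden and Train on the mixed logit model [12]. It also covers populations whose members are subject to context effects. See Theorem 1 in Section 3.

Our second contribution is to determine the cost of higher accuracy. Error $\varepsilon$ on all choice sets requires size exponential in $\varepsilon^{-1/2}$, and this power of $\varepsilon$ is correct. For choice sets drawn from any given distribution, size quasi-polynomial in $n/\varepsilon$ suffices, even in total variation. See Theorems 2 and 3 in Section 3.

Our third contribution concerns the log-likelihood, by which the model is trained. We construct a RUM for which every RBM choice model of quasi-polynomial size has a large excess log loss, although one such model is almost exact in total variation. See Section 4.

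## 2 Choice models and their size

Let $\mathcal I$ be a set of $n\ge2$ items. A choice model assigns to each nonempty choice set $\mathcal X\subseteq\mathcal I$ a probability distribution on $\mathcal X$. We write $p$ for the model to be approximated and $q$ for the approximation.

Let $\mathrm{sp}(t)=\log(1+e^t)$. The RBM choice model [16] with hidden units $\mathcal K$ and real parameters $b,T,U$ is

$$
q(A|\mathcal X)=\frac{\lambda(A|\mathcal X)}{\sum_{Y\in\mathcal X}\lambda(Y|\mathcal X)},\qquad
\log\lambda(A|\mathcal X)=b_A+\sum_{k\in\mathcal K}\mathrm{sp}\big(T^k_{\mathcal X}+U^k_A\big),
\tag{1}
$$

where $T^k_{\mathcal X}=\sum_{Y\in\mathcal X}T^k_Y$. The quantity $\lambda$ is called the choice rate.

**Definition 1.** *The size of an RBM choice model is $|\mathcal K|+\sum_k\max_A|U^k_A|$.*

Lower bounds for RBMs customarily charge for the magnitude of the weights [11]. Our lower bounds leave $b$ and $T$ unrestricted. In our upper bounds, every parameter is bounded in absolute value by the stated bound on the size.

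**Definition 2.** *An $\ell$-local chooser has at most $\ell$ trigger items and one ranking of $\mathcal I$ for each subset of them. Given $\mathcal X$, the chooser uses the ranking that belongs to the triggers present and selects the highest item of $\mathcal X$. An $\ell$-local population is the choice model induced by an arbitrary distribution of such choosers.*

The $0$-local populations are exactly the RUMs. With $\ell=1$, a chooser can prefer $A$ to $B$ only when a decoy is present. With $\ell=2$, a chooser can favor an intermediate item only when both extremes are present. Different choosers may have different triggers.

## 3 Flexibility relative to random utility

We first require accuracy on every choice set.

**Definition 3.** *The uniform error of $q$ is $\max_{\mathcal X}\max_{A\in\mathcal X}|q(A|\mathcal X)-p(A|\mathcal X)|$.*

In a large choice set all individual shares may be small, so we also track the shares of categories, such as brands or price bands. For $\mathcal G\subseteq\mathcal I$, put $p(\mathcal G|\mathcal X)=\sum_{A\in\mathcal G\cap\mathcal X}p(A|\mathcal X)$. All theorems are proved in Appendix C.

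**Theorem 1.** *Fix $\ell\ge0$. Let $p$ be an $\ell$-local population, let $\mathcal G_1,\dots,\mathcal G_g$ partition $\mathcal I$, and let $0<\varepsilon\le1/2$. There is an RBM choice model $q$ with at most*

$$
n^7\,2^{O((g/\varepsilon)^3)}
$$

*hidden units whose uniform error is at most $\varepsilon$ and which satisfies $\sum_j|q(\mathcal G_j|\mathcal X)-p(\mathcal G_j|\mathcal X)|\le\varepsilon$ for every $\mathcal X$. Its size is at most $n^{C}2^{O((g/\varepsilon)^3)}$. Here $C$ is absolute, and the implied constants depend only on $\ell$.*

Suppose that the items have prices in $[0,1]$, and take the categories to be price bands of width $\varepsilon$. Then $q$ gives the expected revenue of every choice set within $2\varepsilon$. A choice set that maximizes revenue under $q$ is therefore within $4\varepsilon$ of optimal under $p$.

The difficulty in Theorem 1 is normalization. The direct approach approximates $\log(p(A|\mathcal X)+\varepsilon/n)$ by a polynomial in $p(A|\mathcal X)$, which takes degree about $\sqrt{n/\varepsilon}$. A polynomial of low degree handles only the items with substantial shares. The remaining items may together hold half of the market, and an error in their total rate distorts every share.

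We resolve this by using the denominator of (1) as an additional layer of computation. A bounded number of unpopular items receive rates that are Gaussian functions of the missing mass. The logarithm of each such rate is only quadratic in the missing mass, while the rates add up to approximately that mass.

The next theorem shows that an exponential dependence on the accuracy is unavoidable. Let $s(n,\varepsilon)$ be the infimum of the sizes that suffice to approximate every RUM on $n$ items with uniform error at most $\varepsilon$.

**Theorem 2.** *There are constants $c,C,\varepsilon_0>0$ such that, for $n^{-1/6}\le\varepsilon\le\varepsilon_0$,*

$$
c\,\varepsilon^{-1/2}\ \le\ \log s(n,\varepsilon)\ \le\ C\,\varepsilon^{-1/2}\log^3 n .
$$

Thus error $n^{-\alpha}$ takes size $\exp(n^{\alpha/2+o(1)})$ for $0<\alpha\le1/6$. At polynomial size the best guarantee is inverse polylogarithmic: Theorem 1 attains $(\log n)^{-1/3}$, and Theorem 2 excludes $o((\log n)^{-2})$.

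Far more accuracy is available when the choice sets come from a distribution, and no assumption on that distribution is needed.

**Theorem 3.** *For every RUM $p$, every distribution $\mu$ of choice sets and every $0<\varepsilon\le1/2$, there is an RBM choice model $q$ of size $\exp(O(\log^5(n/\varepsilon)))$ such that*

$$
\mathbb E_{\mathcal X\sim\mu}\sum_{A\in\mathcal X}|q(A|\mathcal X)-p(A|\mathcal X)|\le\varepsilon .
$$

## 4 Limits of the log-likelihood

In [16], the model is trained by maximizing the log-likelihood and is evaluated by the Kullback–Leibler (KL) divergence,

$$
\mathrm{KL}_{\mathcal X}(p\|q)=\sum_{A\in\mathcal X}p(A|\mathcal X)\log\frac{p(A|\mathcal X)}{q(A|\mathcal X)} .
$$

Its expectation is the excess log loss of $q$. Theorem 3 has no analogue for this criterion, even if an arbitrarily large constant error is allowed.

**Theorem 4.** *For every $\kappa>0$ there is $c>0$ such that the following holds for all large $n$. There are a RUM $p$ on $n$ items and a distribution $\mu$ of choice sets such that every RBM choice model $q$ of size at most $\exp(\exp(c\sqrt{\log n}))$ satisfies $\mathbb E_{\mathcal X\sim\mu}\mathrm{KL}_{\mathcal X}(p\|q)\ge\kappa$.*

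This bound exceeds every quasi-polynomial. For the same $p$ and $\mu$, Theorem 3 gives a model of quasi-polynomial size with expected total variation error $1/n$. That model must assign extremely small probabilities to some choices that do occur, and no other setting of the parameters at comparable size has small log loss.

It is easy to make the logarithm of one small choice probability hard to approximate, as the proof of Theorem 2 does. For Theorem 4, such items must together hold a substantial part of the market. In our population, the selected item reveals a list of tests that the chooser has failed, while the chooser's type stays hidden among those who pass the other tests. The share of the item is then roughly proportional to the size of a sparse hidden set, whose logarithm the hidden units cannot estimate.

## 5 Related work

Three lines of work bear on our results. The first approximates RUMs by mixtures. McFadden and Train [12] proved that mixed logit models approximate RUMs. Chierichetti, Kumar and Tomkins [6] showed that $\tilde\Theta(n)$ components are necessary and sufficient, and Aouad and Désir [1] gave a neural version of the approximation theorem. These models average after normalizing and are themselves RUMs, so they cannot represent the attraction effect. Chierichetti et al. [5] showed that choice sets of size $\Theta(\sqrt n)$ are necessary and sufficient to determine a RUM approximately. We share their view of a choice probability as an average of conjunctions.

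The second line lets utilities depend on the choice set and normalizes once. It includes [16], the context dependent model of Seshadri et al. [17], and DeepHalo [23], which is a universal approximator. Wang et al. [21] report that shallow networks of this kind fit several RUMs well in experiments. Xiao and Jia [22] prove a depth separation for circuits of logit units on a task with three items, and universality for deterministic choice with exponentially many units. We know of no earlier polynomial bound for approximating all RUMs with one hidden layer and one normalization.

The third line studies the expressive power of RBMs. Universal approximation with exponentially many hidden units is known for RBMs [10] and conditional RBMs [13]. Martens et al. [11] related RBMs to networks of softplus and threshold units and proved exponential lower bounds under bounded weights. Our Lemma 1 is a simulation in that spirit. Their hard distributions encode the inner product function, whereas our targets must be generated by rational choosers.

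We also borrow several techniques: sparsification by sampling [2], the hierarchical softmax [14], approximate counting by sampling [20], probabilistic polynomials for OR [3], random substitution as a way to turn degree bounds into size bounds [9], and the interpolation nodes of Špalek's dual polynomial for OR [19].

## 6 Conclusion

At any fixed additive accuracy, an RBM choice model of polynomial size can represent every random utility model, together with local context effects distributed arbitrarily over the population. Its ability to represent irrational choice therefore does not come at the expense of rational choice. The guarantee depends on the criterion, and it fails for the log-likelihood.

Our theorems concern representation and do not supply an efficient training algorithm. The lower bounds charge for the weights $U$, so they do not bound the number of hidden units alone. We have not determined the size needed for constant total variation error on all choice sets. For constant KL divergence, a gap remains between Theorem 4 and the bound $\exp(\tilde O(\sqrt n))$ of the direct approach.

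## A Tools for constructing hidden units

Every function of $\mathcal X\subseteq\mathcal I$ has a unique expansion $f=\sum_S c_S\mathbf 1[\mathcal X\cap S=\emptyset]$. Put $\|f\|_\wedge=\sum_S|c_S|$. This norm is submultiplicative, and $\mathbf 1[A\in\mathcal X]$ has norm 2.

For an $\ell$-local population, let $p_A(\mathcal X)$ be the probability that the ranking in use places no item of $\mathcal X$ above $A$. Then $p_A(\mathcal X)=p(A|\mathcal X)$ for $A\in\mathcal X$. Summing over the patterns of triggers gives $\|p_A\|_\wedge\le3^\ell$.

We use the following standard facts about polynomials on $[0,1]$, where $0<\delta,\eta,\gamma\le1/2$. See [7] for the background to the first three.

- **(P1)** If a polynomial of degree $d$ is bounded by $H$, its coefficients have absolute sum at most $H2^{O(d)}$.
- **(P2)** An $L$-Lipschitz function is within $\delta$ of a polynomial of degree $O(L/\delta)$ whose values lie in the range of the function. This is Jackson's theorem, proved with a nonnegative kernel.
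- **(P3)** The function $\log(x+\eta)$ is within $\delta$ of a polynomial of degree $O(\eta^{-1/2}\log(1/(\eta\delta)))$. Indeed, its $j$th Chebyshev coefficient is $O(e^{-\Omega(j\sqrt\eta)})$ for $j\ge1$.
- **(P4)** There is a polynomial $h:[0,1]\to[0,1]$ of degree $d=O(\delta^{-1}\log(1/\gamma))$ with $h\ge1-\gamma$ on $[0,\delta/2]$ and $h\le\gamma$ on $[\delta,1]$. By the Chernoff bound, $h(x)=\Pr[\mathrm{Bin}(d,x)\le3\delta d/4]$ works.

A *cell* is the indicator of an event of the form $|\mathcal X\cap S_1|=s_1$, $|\mathcal X\cap S_2|=s_2$, $\mathcal X\cap S_3=\emptyset$, with integers $0\le s_1,s_2\le n$.

**Lemma 1.** *Suppose that each $f_A$, $A\in\mathcal I$, is a linear combination of cells whose coefficients have absolute sum at most $R$, where $R\ge1$. Let $0<\delta<1$. There are an RBM choice model with $O(n^2R^2/\delta^2)$ hidden units and a function $c(\mathcal X)$ such that*

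$$
|\log\lambda(A|\mathcal X)-f_A(\mathcal X)-c(\mathcal X)|\le\delta\quad\text{for all }A,\mathcal X .
$$

*Its size and the absolute values of its parameters are at most $(nR/\delta)^{O(1)}$.*

*Proof.* Sample $m=O(nR^2/\delta^2)$ cells of $f_A$, with probabilities proportional to the absolute values of their coefficients. By Hoeffding's inequality and a union bound over the $2^n$ sets, some sample gives a combination of $m$ cells that is everywhere within $\delta/2$ of $f_A$. Its coefficients are at most $R/m\le1$ in absolute value.

A cell equals $\mathbf 1[w(\mathcal X)=s_1+(n+1)s_2]$, where $w(\mathcal X)=\sum_{i=1}^3(n+1)^{i-1}|\mathcal X\cap S_i|$. It is therefore a difference of two functions $\mathbf 1[v>0]$, where $v$ is affine in the indicator vector of $\mathcal X$ and $|v|\ge1/2$. For $|a|\le1$,

$$
\mathrm{sp}(Hv+a)-\mathrm{sp}(Hv)=a\mathbf 1[v>0]+O(e^{-H/2}).
$$

Thus $f_A$ is approximated by $4m$ terms of the form $\pm\mathrm{sp}(T_{\mathcal X}+u)$.

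Each term receives one hidden unit with weights $T$. For a positive term, set $U_A=u$ and $U_Y=-H'$ for $Y\ne A$. For a negative term, set $U_A=-H'$ and $U_Y=u$ for $Y\ne A$, and add $\mathrm{sp}(T_{\mathcal X}+u)$ to $c(\mathcal X)$. Set $b=0$. Suitable $H=O(\log(nm/\delta))$ and $H'=O(n^3H)$ make the total additional error at most $\delta/2$. ∎

## B Tools for the lower bounds

A *character* is a function $\mathcal X\mapsto\prod_{Y\in\mathcal X}\omega_Y$, where the $\omega_Y$ are complex numbers of modulus one. A real function has *weight at most $V$* if it is a constant plus a linear combination of characters whose coefficients have absolute sum at most $V$.

**Lemma 2.** *In an RBM choice model of size $s$, the function $\log(\lambda(A|\mathcal X)/\lambda(O|\mathcal X))$ has weight $O(sn\log n)$ for any two items $A$ and $O$.*

*Proof.* The function $t\mapsto\mathrm{sp}(t+U_A^k)-\mathrm{sp}(t+U_O^k)$ is monotone, and its range has length $|U^k_A-U^k_O|$. Hence unit $k$ contributes a constant plus a combination of threshold functions $\mathbf 1[T^k_{\mathcal X}\ge t]$, with coefficients of absolute sum at most $|U^k_A-U^k_O|$.

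Every threshold function of $n$ bits can be written with integer weights of absolute sum $Q=2^{O(n\log n)}$ [15]. It is then the indicator of an interval in $\mathbb Z_{2Q+1}$, evaluated at a linear form. The Fourier coefficients of an interval have absolute sum $O(\log Q)$. ∎

In both lower bounds, most items belong to one of $n_0$ disjoint *groups*, each with $M=n_0^5$ items. To *activate* a group, we draw a positive integer $L$ from the Sibuya distribution [18], defined by

$$
\mathbb E z^L=1-\sqrt{1-z}\qquad(|z|\le1),
$$

and offer the items obtained in $L$ independent uniform draws from the group. We have $\Pr[L=1]=1/2$ and $\Pr[L>l]=\binom{2l}{l}4^{-l}\le l^{-1/2}$. The heavy tail prevents hidden units from counting active groups accurately. The next lemma makes this precise.

**Lemma 3.** *Let $\Gamma$ be a finite set and let $B,\Delta\ge1$. For $S\subseteq\Gamma$, form $\mathcal X_S$ by offering two fixed items $O,A$ and independently activating each group $a$ that contains neither of them, with probability $\iota_a(S)$. Suppose that each $\iota_a$ depends on the membership in $S$ of at most $\Delta$ elements, and that $\iota_a(S')\le B\iota_a(S)$ whenever $S\subseteq S'$.*

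*Let $f$ have weight at most $V$, and let $F(N)=\mathbb Ef(\mathcal X_S)$ for a uniformly random $S$ of size $N$. For every integer $D\ge1$, there is a polynomial of degree less than $D$ that is within $e^4V2^{-D}$ of $F(N)$ for all integers $0\le N\le|\Gamma|/(32B\Delta)$.*

*Proof.* Put $\rho=1/(16B\Delta)$. For a complex function $g$ on the subsets of $\Gamma$, define $\hat g_S$ by $g(S')=\sum_{R\subseteq S'\setminus S}\hat g_S(R)$ for $S'\supseteq S$. Let

$$
\|g\|=\max_S\sum_{R\subseteq\Gamma\setminus S}\rho^{|R|}|\hat g_S(R)| .
$$

This norm is submultiplicative. To expand $gg'$ at $S$, expand $g$ at $S$ and multiply its term $R$ by the expansion of $g'$ at $S\cup R$.

Fix a character $\chi$. Let $z_a$ be the mean of $\omega_Y$ over group $a$, and let $\gamma_a=\sqrt{1-z_a}$. An activation draws some item twice with probability at most $\Pr[L>n_0^2]+n_0^4/(2M)\le3/(2n_0)$. Therefore

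$$
\mathbb E\chi(\mathcal X_S)=\omega_O\omega_A\prod_a\big(1-\iota_a(S)\gamma'_a\big),\qquad\text{where }|\gamma'_a-\gamma_a|\le3/n_0 .
\tag{2}
$$

We bound the norm of one factor and drop the index $a$. Let $\vartheta=\arg\gamma\in[-\pi/4,\pi/4]$. From $|1-\gamma^2|\le1$ we get $|\gamma|^2\le2\cos2\vartheta\le 2$, and hence

$$
2\cos\vartheta-|\gamma|\ge\sqrt{2+|\gamma|^2}-|\gamma|\ge2-\sqrt2>1/2 .
$$

It follows that $|1-\gamma|^2\le1-|\gamma|/2$, so $|1-\gamma|\le1-|\gamma|/4$. By convexity, $|1-\iota(S)\gamma|\le1-\iota(S)|\gamma|/4$.

On the other hand, inclusion–exclusion gives $|\hat\iota_S(R)|\le2^{|R|}B\iota(S)$, and only subsets $R$ of the $\Delta$ relevant elements occur. Thus

$$
\sum_{R\ne\emptyset}\rho^{|R|}|\hat\iota_S(R)|\le B\iota(S)\big((1+2\rho)^\Delta-1\big)\le\iota(S)/4 .
$$

Together these estimates give $\|1-\iota\gamma\|\le1$ and $\|\iota\|\le5/4$. Each factor in (2) therefore has norm at most $1+4/n_0$, and the product has norm at most $e^4$.

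Consequently, up to a constant, $\mathbb Ef(\mathcal X_S)=\sum_Rc_R\mathbf 1[R\subseteq S]$ with $\sum_R\rho^{|R|}|c_R|\le e^4V$. For a uniform $S$ of size $N$, the probability that $R\subseteq S$ is a polynomial in $N$ of degree $|R|$. It is at most $(N/|\Gamma|)^{|R|}\le(\rho/2)^{|R|}$. Discard the terms with $|R|\ge D$ and take real parts. ∎

**Lemma 4.** *Let $\theta\ge1$ and $d\ge2$ be integers, and put $r=\theta d^2$. Let $\mathcal N=\{2\theta\}\cup\{\theta i^2:1\le i\le d\}$. Let $\mathcal F$ be either empty or $\{Di^2:1\le i\le D\}$ for an integer $D\ge5r$. There are real numbers $c_N$ such that $P(0)=\sum_{N\in\mathcal N\cup\mathcal F}c_NP(N)$ for every polynomial $P$ of degree less than $|\mathcal N\cup\mathcal F|$, and*

$$
\sum_{N\in\mathcal N}|c_N|\log(eN/\theta)\le C_0,\qquad |c_N|\le2(2r/D)^d\quad(N\in\mathcal F),
$$

*where $C_0$ is an absolute constant. In particular, $\sum_N c_N=1$.*

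*Proof.* Take the Lagrange weights $c_N=\prod_{N'\ne N}N'/(N'-N)$. For $1\le i\le l$,

$$
\prod_{j\le l,\ j\ne i}\frac{j^2}{|j^2-i^2|}=\frac{2(l!)^2}{(l-i)!\,(l+i)!}\le2 .
\tag{3}
$$

For $N\in\mathcal N$, the nodes in $\mathcal F$ contribute a factor of at most $\prod_{j\ge1}(1-1/(5j^2))^{-1}\le2$. Hence $|c_{\theta i^2}|\le8/|i^2-2|$ and $|c_{2\theta}|\le2\prod_{j\ge1}j^2/|j^2-2|<\infty$. This gives the first bound. For $N\in\mathcal F$, each node in $\mathcal N$ contributes a factor of at most $2r/D$, and (3) bounds the remaining factors. ∎

## C Proofs

### Proof of Theorem 1

Let $\delta=c\varepsilon/g$ for a small absolute constant $c$. Fix a category $\mathcal G$ and write $\mathcal Y=\mathcal X\cap\mathcal G$. We construct functions $f_A$ for $A\in\mathcal G$ such that, for every $\mathcal X$,

$$
e^{f_A}=p_A+O(\delta)\quad(A\in\mathcal Y),\qquad \sum_{A\in\mathcal Y}e^{f_A}=\sum_{A\in\mathcal Y}p_A+O(\delta).
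\tag{4}
$$

These estimates survive a change of at most $\delta$ in each $f_A$. Over all categories the rates then sum to $1+O(g\delta)$. Hence the model that Lemma 1 constructs from the $f_A$ has both of the required approximation properties.

Let $m=\lceil3\delta^{-3}\rceil$.

**The case $|\mathcal Y|<m$.** Let $f_A$ be a polynomial in $p_A$ that is within $\delta$ of $\log(p_A+\delta/m)$. By (P3), degree $O(\delta^{-3})$ suffices, and (4) is immediate.

**The case $|\mathcal Y|\ge m$.** By (P2), choose a polynomial $P$ of degree $O(\delta^{-3})$ within $\delta$ of $\log(\delta^2+(x-\delta)_+)$. Choose also a polynomial $Q:[0,1]\to[0,1]$ of degree $O(\delta^{-2})$ within $\delta$ of $\min(1,\delta/x)$. Define the missing mass by

$$
L=\sum_{A\in\mathcal Y}p_AQ(p_A).
$$

Then $0\le L\le1$ and $L=\sum_{A\in\mathcal Y}\min(p_A,\delta)+O(\delta)$.

For $1\le i\le m$, put $u_i=2i/m$ and

$$
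w_i(L)=\frac2m\cdot\frac{u_i}{\delta\sqrt\pi}\exp\Big(-\frac{(L-u_i)^2}{\delta^2}\Big)\le\delta^2 .
$$

The sum of the $w_i(L)$ is a Riemann sum on $[0,2]$ for $u$ times a Gaussian density with mean $L$ and variance $\delta^2/2$. The integral is $L+O(\delta)$, and the integrand has total variation $O(1/\delta)$. Therefore

$$
\sum_{i=1}^m w_i(L)=L+O(\delta).
\tag{5}
$$

Fix an order on $\mathcal G$. If $A$ has exactly $i-1$ predecessors in $\mathcal Y$ and $i\le m$, let $v_A=\log(w_i(L)/\delta^2)$, which is quadratic in $L$. Otherwise let $v_A=-\log n$. Then $-V\le v_A\le0$ for some $V=\log n+\Theta(\delta^{-2})$. Take $h$ from (P4) with $\gamma=\delta/V$, and set

$$
f_A=P(p_A)+h(p_A)\,v_A .
$$

There are three kinds of items in $\mathcal Y$:

- If $p_A\le\delta/2$, then $e^{f_A}=(1+O(\delta))\,\delta^2e^{v_A}$.
- If $\delta/2<p_A<\delta$, then $e^{f_A}=O(\delta^2)$.
- If $p_A\ge\delta$, then $e^{f_A}=(1+O(\delta))(p_A-\delta+\delta^2)$.

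This proves the first part of (4).

For the second part, note that at most $2/\delta$ items are not of the first kind. Removing their terms from (5) changes the sum by $O(\delta)$. The items of the first kind beyond position $m$ have total rate $O(\delta^2)$. Thus the first kind contributes $L+O(\delta)$. The second kind contributes $O(\delta)$, and the third contributes $\sum_{A\in\mathcal Y}(p_A-\delta)_++O(\delta)$. Since $\min(x,\delta)+(x-\delta)_+=x$, the second part of (4) follows.

**Counting hidden units.** By (P1), both $P(p_A)$ and the polynomial of the first case have $\wedge$-norm $2^{O(\delta^{-3})}$. Likewise $\|L\|_\wedge\le n2^{O(\delta^{-2})}$. Using $(\log n)^a\le(4a)^an^{1/4}$, we also get

$$
\|h(p_A)\|_\wedge\le(V/\delta)^{O(1/\delta)}\le n^{1/4}2^{O(\delta^{-2})}.
$$

The two cases are selected by the indicators $\mathbf 1[|\mathcal Y|=j]$, $j<m$, and by one minus their sum. The formula for $v_A$ is selected in the same way by the number of predecessors of $A$ in $\mathcal Y$. A product of one indicator of each type with a function $\mathbf 1[\mathcal X\cap S=\emptyset]$ is a cell or zero. Since $L$ appears with degree two, $f_A$ is a combination of cells with $R\le n^{5/2}2^{O(\delta^{-3})}$. Lemma 1 gives the stated bounds. ∎

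### Proof of Theorem 2

**Upper bound.** Place the items at the leaves of a binary tree of depth $H=\lceil\log_2n\rceil$, and identify each node with its set of items. Put $\eta=\varepsilon/(2H)$ and $p_{\mathcal B}=p(\mathcal B|\mathcal X)$. Writing $\mathcal B'$ for the sibling of a non-root node $\mathcal B$, define

$$
f_A=\sum_{\mathcal B\ni A}\mathbf 1[\mathcal X\cap\mathcal B'\ne\emptyset]\,\log\frac{p_{\mathcal B}+\eta}{p_{\mathcal B\cup\mathcal B'}+2\eta}.
$$

For $A\in\mathcal X$, the number $e^{f_A}$ is the probability of reaching $A$ in a random descent that enters only nodes meeting $\mathcal X$. These numbers therefore sum to one. For $0\le x\le y$,

$$
\Big|y\,\frac{x+\eta}{y+2\eta}-x\Big|\le\eta .
$$

Hence each level adds at most $\eta$ to the difference between $p_{\mathcal B}$ and the probability of reaching $\mathcal B$. It follows that $|e^{f_A}-p_A|\le\varepsilon/2$.

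By (P3), replace the logarithm of each numerator and denominator by a polynomial with error $\varepsilon/(40H)$ and degree $O(\sqrt{H/\varepsilon}\,\log(H/\varepsilon))$. Since $\|p_{\mathcal B}\|_\wedge\le2n$, the result has $\wedge$-norm $\exp(O(\varepsilon^{-1/2}\log^3n))$. Apply Lemma 1 with $\delta=\varepsilon/20$.

**Lower bound.** Let $m=\lfloor1/(4\varepsilon)\rfloor-1$. Use $n_0=m$ groups and two further items $O$ and $A$. This takes $m^6+2\le n$ items. Any other items are ranked last and never offered.

Half of the population ranks $O$ first. The other half is divided equally into $m+1$ types. Type $0$ ranks $A$ first. Type $t\in[m]$ ranks the items of group $t$ first and $A$ next.

Apply Lemma 3 with $\Gamma=[m]$, $\iota_t(S)=\mathbf 1[t\notin S]$ and $B=\Delta=1$. We have

$$
p(O|\mathcal X_S)=\frac12,\qquad p(A|\mathcal X_S)=\frac{|S|+1}{2(m+1)},
$$

and both are at least $2\varepsilon$. Suppose that $q$ has size $s$ and uniform error at most $\varepsilon$. Then the function $f=\log\big((m+1)\lambda(A|\cdot)/\lambda(O|\cdot)\big)$ satisfies $|F(N)-\log(N+1)|\le\log3$. By Lemma 2, applied to the items in use, $f$ has weight $V=O(sm^6\log m)$.

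Use Lemma 4 with $\mathcal F=\emptyset$ and $d=\lfloor\sqrt{m/(32\theta)}\rfloor$. For a large absolute constant $\theta$,

$$
\sum_Nc_NF(N)-F(0)\ge\log\theta-2C_0-\log3\ge1 .
$$

The left side vanishes for polynomials of degree less than $d$. By Lemma 3 it is therefore at most $(1+C_0)e^4V2^{-d}$. Hence $\log s\ge d\log2-O(\log m)$, which is $\Omega(\varepsilon^{-1/2})$ when $\varepsilon_0$ is small. ∎

### Proof of Theorem 3

Let $\eta=c\varepsilon/n$ for a small constant $c$, and let $I=\lceil\log_2(1/\eta)\rceil$. For each item $A$ we construct a random function $f_A$ and analyze it at a fixed $\mathcal X$.

For each $0\le i\le I$, draw $\Theta(I)$ independent batches of $2^i$ rankings from the RUM. For a drawn ranking $j$, let $z_j(\mathcal X)$ indicate that it places no item of $\mathcal X$ above $A$. Then $\|z_j\|_\wedge=1$. The *bit* of a batch is the OR of its $z_j$. Its mean is at most $1/4$ if $2^ip_A\le1/4$, and at least $3/4$ if $2^ip_A\ge2$.

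Let $i^*$ be the first $i$ for which at least half of the bits equal one, or $I$ if there is no such $i$. By Hoeffding's inequality, with probability at least $1-\eta$,

$$
1/4\le2^{i^*}(p_A+\eta)\le6 .
$$

Let $P$ be a Taylor polynomial of $\log$ about $6$, of degree $O(I)$, with error at most $\eta$ on $[1/4,6]$. On the event above, the expression

$$
\sum_{i=0}^I\mathbf 1[i^*=i]\,\big(P(2^i(p_A+\eta))-i\log2\big)
\tag{6}
$$

is within $\eta$ of $\log(p_A+\eta)$. Each $\mathbf 1[i^*=i]$ is a multilinear polynomial in the $O(I^2)$ bits, with coefficients of absolute sum $2^{O(I^2)}$.

Following [3], obtain $f_A$ from (6) by replacing each bit with $1-\prod_R(1-\sum_{j\in R}z_j)$. Here $R$ runs over independent random subsets of the batch, $\Theta(I)$ of them at each density $1,1/2,\dots,2^{-I}$. The replacement is correct if all $z_j$ vanish. It is also correct if some $R$ contains exactly one nonzero $z_j$. When the $z_j$ do not all vanish, each $R$ of a suitable density has this property with probability bounded away from zero. With suitable constants, all replacements are therefore correct with probability at least $1-\eta$.

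Each replacement has $\wedge$-norm $2^{O(I^3)}$, so $\|f_A\|_\wedge\le2^{O(I^5)}$ for every outcome. For each $\mathcal X$, with probability at least $1-2n\eta$, all $f_A$ are within $\eta$ of $\log(p_A+\eta)$. Fix an outcome for which this holds on choice sets of total $\mu$-measure at least $1-2n\eta$. Lemma 1 with $\delta=\eta$ gives a model of size $2^{O(I^5)}$ whose expected error is $O(n\eta)\le\varepsilon$. ∎

### Proof of Theorem 4

**Parameters.** Let $\theta$ be a large integer depending only on $\kappa$. Let $m$ be a multiple of 8 that tends to infinity with $\theta$ fixed. Set

$$
Q=2^{3m},\quad d=45m,\quad r=\theta d^2,\quad D=2^{m/8},\quad J=2^{5r}.
$$

Take $\mathcal N$, the nonempty $\mathcal F$ and the numbers $c_N$ from Lemma 4. Define

$$
\nu(N)=r^{-2}+\begin{cases}1&N=0,\\ |c_N|/N&N\in\mathcal N,\\ 0&\text{otherwise}\end{cases}
$$

for $0\le N\le r$, and $\nu(N)=0$ for $N>r$. With $C_1=C_0+2$, we have $\nu\le C_1$ and $\sum_NN\nu(N)\le C_1$.

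For $m/2\le h\le m$, let $\mathrm{bin}_h$ be the mass function of $\mathrm{Bin}(r2^h,2^{-h})$, and put $\pi_h=\nu/\mathrm{bin}_h$. On $\{0,\dots,r\}$, the function $\mathrm{bin}_h$ is nondecreasing and at least $4^{-r}$. Hence

$$
\pi_h\le C_14^r,\qquad\pi_h(N')\le C_1r^2\,\pi_h(N)\quad(N'\ge N).
\tag{7}
$$

**The items.** A *word* is a pair $\tau=(H,e)$, where $H\subseteq[m]$ has size $h\ge m/2$ and $e\in\mathbb Z_Q^m$. Each word owns $J$ groups. The number of groups is thus $n_0=\beta(2Q)^mJ$ for some $\beta\in[1/2,1]$. One further item $O$ is always offered.

Each group $a$ of the word $\tau$ has a *class* $\Gamma_a\subseteq\mathbb Z_Q$ of size $r2^h$. Call $P\subseteq\mathbb Z_Q$ *balanced* for $\tau$ if $|P|$ lies in the interval $(1\pm r^{-2})Q2^{-h}$. We require two properties of the classes.

(a) For all distinct groups $a,a'$ and all $s\in\mathbb Z_Q$, we have $|\Gamma_a\cap(\Gamma_{a'}+s)|\le r$.

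(b) For every word $\tau$, every balanced $P$ and every $t\in P$,

$$
\frac1J\sum_{a\text{ of }\tau}\mathbf 1[t\in\Gamma_a]\,\pi_h(|\Gamma_a\cap P|)\le\frac{4C_12^h}{Q}.
$$

Choose the classes independently and uniformly. One instance of (a) fails with probability at most $(r^22^{2m}/Q)^r\le2^{-mr/2}$, and there are $2^{O(r)}$ instances.

For (b), we first show that $\Pr[|\Gamma_a\cap P|=N]\le2\,\mathrm{bin}_h(N)$ for $N\le r$. Drawing $r2^h$ elements with replacement produces no repetition with probability $1-o(1)$, so we may pass to a binomial distribution at the cost of a factor $1+o(1)$. Replacing its success probability $|P|/Q$ by $2^{-h}$ costs a factor $e^{O(1/r)}$. This proves the claim.

By symmetry among the elements of $P$, each summand in (b) now has mean at most $2\sum_NN\nu(N)/|P|\le3C_12^h/Q$. By (7) and Hoeffding's inequality, the average exceeds its mean by $1/Q$ with probability at most $\exp(-2^{r-O(m)})$. There are at most $2^QQ(2Q)^m$ instances. We can therefore fix classes that satisfy (a) and (b).

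**The population.** Half of the population ranks $O$ first. A chooser in the other half has a uniform type $(t,s)\in\mathbb Z_Q\times\mathbb Z_Q^m$. For each $H$ with $|H|\ge m/2$, this type has the word $(H,e)$ given by

$$
e_i=s_i\quad(i\in H),\qquad e_i=t+s_i\quad(i\notin H).
$$

The chooser first ranks the groups of these words whose classes contain $t$. They are ordered by increasing $|H|$, with ties broken uniformly at random, and the items of each group are consecutive. All other items follow in a fixed order. This defines the RUM $p$.

**Random choice sets.** Let $W=(W_1,\dots,W_m)$ consist of independent uniformly random subsets of $\mathbb Z_Q$. Call $\tau=(H,e)$ *live* if $e_i\notin W_i$ for all $i\notin H$, and put

$$
P_\tau=\{t:\ t+e_i\in W_i\text{ for all }i\in H\}.
$$

In the *basic experiment*, we draw $W$ and activate each group $a$ of each word $\tau$ independently with probability

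$$
\iota_a(W)=\mathbf 1[\tau\text{ is live}]\;\frac{2^{m-h}Q}{J}\;\pi_h(|\Gamma_a\cap P_\tau|).
\tag{8}
$$

This is at most one by (7).

For $0\le N\le D^3$, *experiment $N$* is as follows. Choose an item $A\ne O$ uniformly, and let $a$ and $\tau$ be its group and word. Draw $W$ conditionally on $\tau$ being live and $|\Gamma_a\cap P_\tau|=N$. Offer $O$ and $A$, and activate the groups other than $a$ according to (8). We write $\mathbb E$ for expectation in the basic experiment and $\mathbb E_N$ for expectation in experiment $N$.

For a fixed $A$ and $N\le r$, consider the event in the basic experiment that $|\Gamma_a\cap P_\tau|=N$ and that $a$ is activated with the single draw $A$. Its probability is

$$
2^{h-m}\,\mathrm{bin}_h(N)\cdot\frac{2^{m-h}Q}{J}\pi_h(N)\cdot\frac1{2M}=\frac{\nu(N)}{2v\,n_0M},\qquad\text{where } v=\frac1{\beta2^mQ^{m+1}}\ge2^{-4m^2}.
$$

Conditioning on this event gives experiment $N$ with that $A$. For fixed $A$, the events for different $N$ are disjoint. Hence every nonnegative function $\phi$ satisfies

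$$
\sum_{N\le r}\nu(N)\,\mathbb E_N\phi(A,\mathcal X)\le2v\;\mathbb E\sum_{A\in\mathcal X}\phi(A,\mathcal X).
\tag{9}
$$

**The share of $A$.** Consider experiment $N\ge1$, and abbreviate $p_A=p(A|\mathcal X)$. For $t\in\Gamma_a\cap P_\tau$, let $Z_t$ be the number of groups of $\tau$ that meet $\mathcal X$ and whose classes contain $t$.

Exactly one type $(t,s)$ has $\tau$ among its words, and for this type $\{i:t+s_i\in W_i\}=H$. Its word for $H'$ is therefore live exactly when $H'\supseteq H$. Only groups of live words meet $\mathcal X$, so this type selects uniformly among the $Z_t$ groups. Thus

$$
p_A\ge\frac1{2Q^{m+1}}\sum_{t\in\Gamma_a\cap P_\tau}\frac1{Z_t}.
\tag{10}
$$

Since $Z_t\le J$, we always have $p_A\ge2^{-O(r)}$.

The size of $P_\tau$ is distributed as $N+\mathrm{Bin}(Q-r2^h,2^{-h})$, and $Q2^{-h}\ge2^{2m}$. So $P_\tau$ is balanced except with probability $\exp(-\Omega(2^{2m}/r^4))$. Given any $W$ for which $P_\tau$ is balanced, $Z_t-1$ is a sum of independent indicators, and by (b) its mean is at most $4C_12^m$. By the Chernoff bound, all the $Z_t$ are then at most $9C_12^m$ except with probability $N\exp(-\Omega(2^m))$. It follows from (10) that

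$$
p_A\ge\frac{Nv}{36C_1}\quad\text{except with probability at most }\exp(-2^{m/2}).
\tag{11}
$$

**Consequences of a small divergence.** Let $q$ be a positive choice model whose log-odds $\log(q_A/q_O)$ agree, on choice sets containing $A$ and $O$, with functions of weight at most $V$. Suppose that $\mathrm{KL}_{\mathcal X}(p\|q)\le\kappa$ for every $\mathcal X$ containing $O$. We will show that $V=\Omega(2^D)$.

Write $\log_+=\max(0,\log)$. Since $p\log(q/p)\le q$, we have

$$
\sum_{A\in\mathcal X}p_A\log_+(p_A/q_A)\le\kappa+1,\qquad\text{and hence}\qquad\log(1/q_A)\le(\kappa+2)/p_A .
\tag{12}
$$

In particular, $0\le\log(1/q_O)\le2(\kappa+2)$. Define

$$
F(N)=\mathbb E_N\log\frac{q_A}{v\,q_O}.
$$

The implied constants below do not depend on $\theta$.

First take $\phi=q_A$ in (9). Since $\nu(0)\ge1$, Jensen's inequality gives $F(0)\le O(\kappa+1)$. Since $\nu(N)\ge|c_N|/N$ on $\mathcal N$ and $\log_+x\le x$, we also get

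$$
\sum_{N\in\mathcal N}|c_N|\;\mathbb E_N\log_+\frac{q_A}{Nv}\le2 .
$$

Next take $\phi=p_A\log_+(p_A/q_A)$ in (9). Where the inequality in (11) holds,

$$
\log_+\frac{Nv}{q_A}\le\log(36C_1)+\frac{36C_1}{Nv}\,\phi .
$$

By (12), the exceptional event contributes at most $(\kappa+2)2^{O(r)}\exp(-2^{m/2})=o(1)$ to the expectation of the left side. Hence

$$
\sum_{N\in\mathcal N}|c_N|\;\mathbb E_N\log_+\frac{Nv}{q_A}=O(\kappa+1).
$$

The two estimates show that $\sum_{N\in\mathcal N}|c_N|\,|F(N)-\log N|=O(\kappa+1)$. By Lemma 4, the same holds with $\log\theta$ in place of $\log N$.

For $N\in\mathcal F$, (11) and (12) give $|F(N)|=O(\kappa+1)\,2^{4m^2}$. Lemma 4 gives $|c_N|\le2\cdot2^{-md/9}=2\cdot2^{-5m^2}$ for large $m$. Therefore $\sum_{N\in\mathcal F}|c_N|\,|F(N)-\log\theta|=o(1)$. Because $\sum_Nc_N=1$, a sufficiently large $\theta$ yields

$$
\sum_{N\in\mathcal N\cup\mathcal F}c_NF(N)-F(0)\ge\log\theta-O(\kappa+1)\ge1 .
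\tag{13}
$$

**$F$ is close to a polynomial.** Fix $A$, with group $a$ and word $\tau=(H,e)$. Draw $W^\emptyset$ conditionally on $\tau$ being live and $\Gamma_a\cap P_\tau=\emptyset$. For $S\subseteq\Gamma_a$, obtain $W^S$ by inserting $t+e_i$ into $W^\emptyset_i$ for all $t\in S$ and $i\in H$.

The events $t\in P_\tau$ for different $t$, and the event that $\tau$ is live, depend on disjoint sets of bits of $W$. For a uniform $S$ of size $N$, the tuple $W^S$ therefore has the distribution required in experiment $N$.

Now fix $W^\emptyset$ and a group $a'\ne a$ with word $(H',e')$. We check the hypotheses of Lemma 3 for $S\mapsto\iota_{a'}(W^S)$.

- From each $W_i$, formula (8) reads either the single position $e'_i$ or the positions $\Gamma_{a'}+e'_i$. By (a), the function depends on at most $\Delta=mr$ elements of $\Gamma_a$.
- Enlarging $S$ cannot make a word live, and it can only enlarge the sets $P_{\tau'}$. By (7), we may take $B=C_1r^2$.

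All nodes are at most $D^3=2^{3m/8}$, which is at most $|\Gamma_a|/(32B\Delta)$ for large $m$. Apply Lemma 3 and average over $A$ and $W^\emptyset$. At zero and at all nodes, $F$ is within $e^4V2^{-D}$ of one polynomial of degree less than $D$. By Lemma 4, the left side of (13) is at most $(C_0+2)e^4V2^{-D}$. Hence $V>c_22^D$ for an absolute constant $c_2>0$.

**Passing to a distribution.** Consider all vectors $(f_A)_{A\ne O}$ of functions of weight at most $c_22^D$, regarded as log-odds against $O$. They form a convex set. For each of the finitely many choice sets containing $O$, the divergence is a convex function of this vector. We have shown that, at every such vector, at least one of these divergences exceeds $\kappa$. The minimax theorem [8] therefore gives a distribution $\mu$ under which the expected divergence is at least $\kappa$ for all of these vectors.

The construction uses $n_0^6+1=2^{O(\theta m^2)}$ items. Given $n$, choose the largest admissible $m$ for which this number is at most $n$, and rank the unused items last. Then $m=\Omega(\sqrt{(\log n)/\theta})$. By Lemma 2, the conclusion applies to every RBM choice model whose size is at most a small constant times $2^D/(n\log n)$. Since $D=2^{m/8}$, this exceeds $\exp(\exp(c\sqrt{\log n}))$ for a suitable $c=c(\kappa)>0$ and all large $n$. ∎
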